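# Interpolation for Strong Fork Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong Fork Resolution is the complete proof system for dependency quantified Boolean formulas (DQBF) that Tentrup and Rabe proposed alongside their clausal abstraction algorithm. It may introduce any number of new variables, but only by splitting clauses. We ask whether splitting is as strong as defining variables, and show that, measured by polynomial-time simulation, it is not. We first prove that the calculus has feasible interpolation. The time hierarchy theorem then gives a separation that needs no unproven assumption. There are multi-linear DQBFs $\Phi_m$ whose refutations with Chew and Peitl's independent extension rule can be constructed in polynomial time, while every deterministic algorithm needs time $2^{\Omega(m)}$ to construct a Strong Fork Resolution refutation. For proof size, a superpolynomial separation holds unless both $\mathsf{EXP}=\mathsf{NP}$ and $\mathsf{EXP}\subseteq\mathsf{P/poly}$. We also show that Strong Fork Resolution p-simulates the instantiation calculus IR-calc and is exponentially stronger than it.

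## 1 Introduction

Q-resolution is incomplete for DQBF, so complete clausal calculi add a way to create variables. *Fork Extension* [15] splits a clause in two and connects the halves by a fresh variable. It underlies the clausal abstraction algorithm of Tentrup and Rabe [17], who also strengthened it to *Strong Fork Extension* to obtain a complete calculus. The other approach is to *define* new variables. The independent extension rule of Chew and Peitl [7] does this, and p-simulates Fork Resolution and most other known techniques for QBF and DQBF.

Is anything lost by only splitting? If a split is permitted only between halves with incomparable dependencies, the answer is easy: on propositional formulas the calculus is then resolution, and Haken's lower bound [9] applies. But the strong rule exists to split clauses that violate this condition, and the rules as displayed in [17] do not impose it. Splits can then be nested to any depth, and the usual arguments no longer apply. For example, every unsatisfiable 3-CNF has a refutation of width four (Appendix B).

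We answer the question by interpolation, which raises two difficulties. First, interpolation assigns every variable to one of two parts of a formula, but the variable created by splitting a mixed clause belongs to neither. For extension variables this obstacle is believed to be insurmountable [12]. For splits, we let the interpolating circuit *compute* the part to which each new variable belongs. Second, this circuit is not monotone, so monotone circuit lower bounds are of no use. We instead let each part describe an exponentially long computation and apply the time hierarchy theorem.

Our results are as follows.

- Strong Fork Resolution has feasible interpolation, with circuits of linear size (Theorem 2).
- It does not p-simulate independent extension, even on multi-linear formulas (Theorem 6). The unconditional bound concerns the time to construct a refutation. The bound on its size is conditional.
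- It p-simulates IR-calc and is exponentially stronger, already on QBFs (Theorem 9).

## 2 Preliminaries

A DQBF consists of universal variables, existential variables $y$ with dependency sets $\mathit{dep}(y)$, and a matrix in CNF. It is true if there are Skolem functions, one function of $\mathit{dep}(y)$ for each $y$, that satisfy the matrix under every assignment of the universals. It is *multi-linear* if any two dependency sets are nested or disjoint.

For a universal $x$ we set $\mathit{dep}(x)=\{x\}$, and we extend $\mathit{dep}$ to literals, formulas and tuples by taking unions. We write $C|_V$ for the literals of clause $C$ whose variables lie in $V$. For a partial assignment $\tau$ of universals, $\overline\tau$ is the clause of the literals that $\tau$ falsifies. A proof system *p-simulates* another if refutations in the second can be translated into refutations of the same formula in the first in polynomial time.

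**Strong Fork Resolution (SFR)** [17]. A refutation derives the empty clause from the matrix by three rules.

- *Resolution.* From $C\ni v$ and $D\ni\overline v$ derive $(C\setminus\{v\})\cup(D\setminus\{\overline v\})$.
- *Universal Reduction.* From $C$ derive $C\setminus\{l\}$, where $l$ is universal, $\overline l\notin C$, and no existential in $C$ depends on the variable of $l$.
- *Strong Fork Extension.* From $C_1\cup C_2$, for any set $C_X$ of universal literals, derive $C_X\cup C_1\cup\{y\}$ and $C_X\cup C_2\cup\{\overline y\}$. Here $y$ is a fresh existential with
$$\mathit{dep}(y)=(\mathit{dep}(C_1)\cap \mathit{dep}(C_2))\setminus \mathit{dep}(C_X).$$

We say that the last rule *splits off* $C_2$ *under* $C_X$. Fork Extension is the case $C_X=\emptyset$. Our upper bounds use only these rules. Our lower bounds also allow weakening, axioms $v\lor\overline v$, and additional unused universals.

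**Independent extension (IndExt)** [7]. Lines are propositional formulas, derived from the matrix by the rules of a Frege system and two further rules.

- *Reduction.* Replace a universal $x$ in a line by a constant, provided that no existential in the line depends on $x$.
- *Extension.* For a formula $\theta$ and a conjunction $\tau$ of universal literals, add $\tau\to(v\leftrightarrow\theta)$. Here $v$ is a fresh existential with $\mathit{dep}(v)=\mathit{dep}(\theta)\setminus\mathit{dep}(\tau)$.

In [7], $\theta$ is a single gate, and the general form follows by first naming its subformulas. The system is p-equivalent to its clausal version IndExtQURes [7].

**IR-calc** [5]. Lines are clauses of annotated existential literals $l^\tau$, where $\tau$ is a partial assignment of $\mathit{dep}(l)$. *Instantiating* a clause by a partial assignment $\beta$ extends each annotation $\tau$ by the restriction of $\beta$ to $\mathit{dep}(l)\setminus\mathrm{dom}(\tau)$. A matrix clause with universal part $\overline\beta$ yields as an axiom its existential part instantiated by $\beta$. The rules are instantiation and resolution on identically annotated variables.

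## 3 Lifting Interpolation

A DQBF $\Phi$ is *two-sided* if its variables are partitioned into $P$, $V_0$ and $V_1$ such that

- the variables in $P$ are existential with empty dependency set, and
- the matrix is $\varphi_0\land\varphi_1$, where $\varphi_s$ uses only variables in $P\cup V_s$.

Let $X_s$ be the set of universals in $V_s$. For an assignment $\alpha$ of $P$, let $\Phi_s[\alpha]$ be the DQBF with variables $V_s$, dependency sets $\mathit{dep}(y)\cap X_s$, and matrix $\varphi_s[\alpha]$. Given a refutation of $\Phi$ and an assignment $\alpha$, we want to find a side $s$ for which $\Phi_s[\alpha]$ is false.

### 3.1 Sides and Labels

Fix a refutation and $\alpha$. Going through the refutation in order, we give each clause a *label* $\lambda\in\{0,1\}$ and each variable outside $P$ a *side*. Variables in $V_s$ have side $s$, and unused universals are counted in $V_0$.

1. A clause of $\varphi_s$ has label $s$. An axiom $v\lor\overline v$ is labeled with the side of $v$, or with $0$ if $v\in P$.
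2. Universal Reduction and weakening keep the label.
3. In Strong Fork Extension, both conclusions keep the label of the premise. This label also becomes the side of the fresh variable.
4. A resolvent with pivot in $P$ takes the label of the premise whose pivot literal is false under $\alpha$.
5. A resolvent whose pivot has side $s$ gets label $s$ if both premises have label $s$, and label $1-s$ otherwise.

By rule 3, the side of a fresh variable depends on $\alpha$ and on how the split clause was derived.

### 3.2 Example

Consider the formula
$$\forall x_0,x_1.\ \exists p(\emptyset).\ \exists y_0(x_0).\ \exists y_1(x_1).\ \underbrace{(p\lor y_0)(x_0\lor\overline{y_0})}_{\varphi_0}\ \underbrace{(\overline p\lor y_1)(x_1\lor\overline{y_1})}_{\varphi_1}.$$
Resolving on $p$ gives $(y_0\lor y_1)$, which we split into $(y_0\lor z)$ and $(y_1\lor\overline z)$ with $\mathit{dep}(z)=\emptyset$. Resolution and reduction give $(z)$, $(\overline z)$ and the empty clause.

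If $p$ is false, then $(y_0\lor y_1)$ has label $0$ and stands for the clause $(y_0)$ of side $0$. The variable $z$ joins that side, and the empty clause gets label $0$. If $p$ is true, the same variable joins side $1$, and the empty clause gets label $1$.

### 3.3 Correctness

Let $W_s$ consist of $P$ and all variables of side $s$. Variables in $P$ are evaluated by $\alpha$.

**Lemma 1.** *Suppose that $\Phi_s[\alpha]$ is true. Its Skolem functions can be extended to the fresh variables $y$ of side $s$, by functions of $\mathit{dep}(y)\cap X_s$, so that for every clause $C$ with label $s$ the clause $C|_{W_s}$ holds under all assignments of $X_s$.*

*Proof.* We use induction along the refutation. Only conclusions with label $s$ need attention. Axioms and weakening are immediate.

*Resolution.* Let $R$ be the resolvent. If the pivot has side $s$, both premises have label $s$, and $R|_{W_s}$ is the resolvent of their restrictions. Otherwise some premise $C$ has label $s$ and a pivot literal that is false under $\alpha$ or lies outside $W_s$. Then $C|_{W_s}$ implies $R|_{W_s}$.

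*Universal Reduction.* Let the literal $l$ with variable $x$ be removed from $C$. If $x\notin X_s$, the restriction does not change. Otherwise the value of $C|_{W_s}\setminus\{l\}$ is independent of $x$. This clause holds whenever $l$ is false, so it always holds.

*Strong Fork Extension.* Let $D_1,D_2,D_X$ be the restrictions of $C_1,C_2,C_X$ to $W_s$. By induction $D_1\lor D_2$ always holds. If $D_X$ contains complementary literals, any constant function for $y$ will do. Otherwise let $\beta$ be the partial assignment with $\overline\beta=D_X$.

The value of $D_j$ depends only on $H_j=\mathit{dep}(C_j)\cap X_s$. Put
$$K=(H_1\cap H_2)\setminus\mathrm{dom}(\beta)=\mathit{dep}(y)\cap X_s.$$
For an assignment $\gamma$ of $K$, let $y$ be true if and only if $D_2$ holds under every assignment of $X_s$ that extends $\beta\cup\gamma$. Then $D_X\lor D_2\lor\overline y$ always holds.

For the other conclusion, let $\delta$ be an assignment of $X_s$ that falsifies $D_X$ and $y$. By the definition of $y$, some $\delta'$ extends $\beta$, agrees with $\delta$ on $K$, and falsifies $D_2$. As $\delta$ also extends $\beta$, the two agree on $H_1\cap H_2$. Hence there is an assignment that equals $\delta$ on $H_1$ and $\delta'$ on $H_2$. It falsifies $D_2$, so it satisfies $D_1$, and therefore $\delta$ satisfies $D_1$. ∎

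**Theorem 2.** *From an SFR refutation of a two-sided DQBF $\Phi$ with $\ell$ clauses one can compute in polynomial time a circuit $I$ with inputs $P$ and $O(\ell)$ gates such that $\Phi_{I(\alpha)}[\alpha]$ is false for every $\alpha$.*

*Proof.* Let $I(\alpha)$ be the label of the empty clause. By Lemma 1, this side cannot be true.

It remains to compute the labels. Rules 1–3 need only constants and wires. Rule 4 is a multiplexer controlled by the pivot. For premises $C,D$ and pivot $v$, rule 5 is the gate
$$\mathrm{MAJ}\bigl(\lambda(C),\ \lambda(D),\ 1-\mathrm{side}(v)\bigr),$$
where $\mathrm{side}(v)$ is a constant or the label of an earlier clause. ∎

## 4 Comparison with Independent Extension

Our formulas claim that two runs of one deterministic machine on the same input have different results. With definitions, one can refute this by comparing the runs. By Theorem 2, a refutation by splitting must instead reveal the result.

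### 4.1 A Hard Function

We use the diagonal function from the time hierarchy theorem [10]. Throughout, $m$ is the input length.

**Lemma 3.** *There is a function $L\colon\{0,1\}^*\to\{0,1\}$, computable in time $2^{O(m)}$, with the following properties.*

1. *For every deterministic Turing machine $M$ and all sufficiently large $m$, there is a word $w$ of length $m$ on which $M$ does not output $L(w)$ within $2^{m/3}$ steps.*
2. *$L$ is $\mathsf{EXP}$-hard under polynomial-time many-one reductions.*

*Proof.* Take a universal machine that simulates $t$ steps of $M$ in time $\mathrm{poly}(|M|)\cdot(t+m)^2$. On input $w=\langle M\rangle10^j$, run it for $2^m$ steps to simulate $M$ on $w$. If the simulation ends with an output bit $b$, put $L(w)=1-b$. In all other cases put $L(w)=0$. This gives the first property.

For the second, let $A\in\mathsf{EXP}$. Map a word $z$ to a machine that ignores its input and outputs $0$ if $z\in A$ and $1$ otherwise, padded to a suitable polynomial length. ∎

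### 4.2 The Formulas

Fix a one-tape machine that computes $L$ in time $2^{O(m)}$ and keeps its final configuration after halting. Choose $n=O(m)$ so that $N=2^n$ exceeds its time and space on inputs of length $m$. Encode the contents of a cell, including the state if the head is there, by a constant number of bits. Arrange that the first bit of cell $0$ finally holds the result.

An *address* is a pair $(t,i)$ of a time and a position, written with $2n$ bits and $t$ first. Its *predecessors* are $\nu_j(t,i)=(t-1,\ i+j-2)$ modulo $N$, for $j=1,2,3$. The computation table on input $p$ is the unique function $T$ with
$$T(a)=\Delta\bigl(p,a,T(\nu_1a),T(\nu_2a),T(\nu_3a)\bigr)\quad\text{for all addresses }a.$$
At time $0$, the function $\Delta$ ignores its last three arguments and returns the initial cell contents. At later times it applies the transition rule to them. Both $\Delta$ and the $\nu_j$ have formulas of polynomial size. The result is stored at address $a^*=(N-1,0)$.

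The two-sided formula $\Phi_m$ has shared variables $p=(p_1,\dots,p_m)$. Side $s$ has four blocks $a_0,\dots,a_3$ of $2n$ universals each, and four vectors $y_0,\dots,y_3$ of existentials, where $y_j$ depends on $a_j$. Its constraints are

- **(C)** $a_0=a_j\ \to\ y_0=y_j$, for $j=1,2,3$;
- **(R)** $\bigwedge_{j=1}^3 a_j=\nu_j a_0\ \to\ y_0=\Delta(p,a_0,y_1,y_2,y_3)$;
- **(O)** $a_0=a^*\ \to$ the first bit of $y_0$ is $s$.

The matrix $\varphi_s$ is their Tseitin encoding, with auxiliary variables that depend on all four blocks of side $s$. Apart from $p$, the two sides use disjoint variables.

The formula $\Phi_m$ is multi-linear and constructible in time polynomial in $m$. Constraint (C) makes $y_0,\dots,y_3$ the same function, and (R) makes this function $T$. Hence
$$(\Phi_m)_s[\alpha]\text{ is true}\iff L(\alpha)=s. \tag{1}$$
In particular, $\Phi_m$ is false.

### 4.3 The Separation

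The next two propositions are proved in Appendix A. The first extends Chew and Peitl's simulation of Fork Extension by one step. For the second, we define the least address at which the two tables differ. They agree at its predecessors, so they agree there too.

**Proposition 4.** *IndExt p-simulates SFR.*

**Proposition 5.** *An IndExt refutation of $\Phi_m$ that uses no new universals can be constructed in time polynomial in $m$.*

**Theorem 6.**

1. *There is an $\varepsilon>0$ such that every deterministic Turing machine that maps each $\Phi_m$ to an SFR refutation takes at least $2^{\varepsilon m}$ steps for all sufficiently large $m$. In particular, SFR does not p-simulate IndExt, even on multi-linear DQBFs.*
2. *If the formulas $\Phi_m$ have SFR refutations of polynomial size, then $\mathsf{EXP}=\mathsf{NP}$ and $\mathsf{EXP}\subseteq\mathsf{P/poly}$.*

*Proof.* By (1), the circuit that Theorem 2 extracts from any refutation of $\Phi_m$ computes $1-L$ on inputs of length $m$.

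Suppose that a machine produces refutations in time $t(m)$. On input $w$ of length $m$, we can build $\Phi_m$, run the machine, extract the circuit and evaluate it on $w$. This computes $L(w)$ in time $O((m+t(m))^c)$ for an absolute constant $c$. By Lemma 3, $t(m)\ge 2^{m/(4c)}$ for all large $m$. A p-simulation of IndExt, composed with Proposition 5, would make $t$ a polynomial.

If refutations of polynomial size exist, their circuits show that $L\in\mathsf{P/poly}$. Guessing a refutation, checking it and evaluating its circuit shows that $L\in\mathsf{NP}$. Since $L$ is $\mathsf{EXP}$-hard, the second claim follows. ∎

Plain Fork Resolution is complete for multi-linear formulas [17], so it refutes every $\Phi_m$. The theorem bounds the running time of any deterministic solver that emits such refutations, whichever clauses it chooses to split.

## 5 Comparison with Instantiation

We now show that Theorem 2 concerns a calculus stronger than instantiation. A split connects its fresh variable to each half by a single clause, so we cannot simply define a copy of a variable for each annotation. One direction of the definition turns out to suffice.

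A *proxy* for $l^\tau$ is a fresh variable $r$ with $\mathit{dep}(r)\subseteq\mathit{dep}(l)\setminus\mathrm{dom}(\tau)$ for which the *link* $\overline\tau\lor l\lor\overline r$ has been derived.

**Lemma 7.** *SFR p-simulates IR-calc.*

*Proof.* For each line of the IR-calc refutation we derive a clause consisting of one proxy for each of its annotated literals.

*Merging.* Suppose that a clause contains two proxies $r,r'$ for $l^\tau$. Splitting off $\{r,r'\}$ replaces them by a variable $r''$ and yields $r\lor r'\lor\overline{r''}$. Resolving with both links shows that $r''$ is a proxy for $l^\tau$. We merge after each of the following steps.

*Axiom.* Let the universal part of the matrix clause be $\overline\beta$. Split off each existential literal $l$ under the clause $\overline{\beta|_{\mathit{dep}(l)}}$. This replaces $l$ by a proxy and produces its link. No proxy depends on $\mathrm{dom}(\beta)$, so $\overline\beta$ can be reduced.

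*Instantiation by $\beta$.* For a proxy $r$ of $l^\tau$, let $\beta'$ be the restriction of $\beta$ to $\mathit{dep}(l)\setminus\mathrm{dom}(\tau)$. Splitting off $\{r\}$ under $\overline{\beta'}$ replaces $r$ by a variable $r'$ and yields $\overline{\beta'}\lor r\lor\overline{r'}$. Resolving with the link of $r$ makes $r'$ a proxy for $l^{\tau\cup\beta'}$. Once all proxies are replaced, none depends on $\mathrm{dom}(\beta)$, and we reduce the literals of $\overline\beta$ that were added.

*Resolution.* Let $r$ and $r'$ be the proxies for $v^\tau$ and $\overline v^\tau$. Resolving their links and reducing $\overline\tau$ gives $\overline r\lor\overline{r'}$. Resolve this clause with the two premises.

Each step takes time polynomial in the size of the lines involved. ∎

The equality formula $\mathrm{EQ}_n$ of [3] is the QBF
$$\exists p_1\dots p_n.\ \forall x_1\dots x_n.\ \exists y_1\dots y_n.\ (y_1\lor\dots\lor y_n)\land\bigwedge_{i=1}^n(p_i\lor x_i\lor\overline{y_i})(\overline{p_i}\lor\overline{x_i}\lor\overline{y_i}).$$
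Its IR-calc refutations have size $2^{\Omega(n)}$ [2].

**Lemma 8.** *$\mathrm{EQ}_n$ has an SFR refutation with $O(n^2)$ steps.*

*Proof.* Suppose that we have derived the clauses of $\mathrm{EQ}_k$ with existentials $r_1,\dots,r_k$ in place of $y_1,\dots,y_k$, where each $r_i$ depends at most on $x_1,\dots,x_k$. We derive the same for $k-1$ in $O(k)$ steps.

Resolve on $r_k$ to get $p_k\lor x_k\lor r_1\lor\dots\lor r_{k-1}$. Split off each $r_i$ under $\{x_k\}$. This replaces it by a variable $r_i^0$ that does not depend on $x_k$, and yields $x_k\lor r_i\lor\overline{r_i^0}$. Resolving the latter with the two short clauses for $r_i$, and reducing $x_k$ everywhere, gives
$$p_k\lor\bigvee_{i<k}r_i^0,\qquad p_i\lor x_i\lor\overline{r_i^0},\qquad \overline{p_i}\lor\overline{x_i}\lor\overline{r_i^0}.$$
Do the same with $\overline{p_k}$ and $\overline{x_k}$ to obtain variables $r_i^1$.

Resolving on $p_k$ gives $\bigvee_{i<k}(r_i^0\lor r_i^1)$. Splitting off each pair $\{r_i^0,r_i^1\}$ replaces it by a variable $r_i'$ and yields $r_i^0\lor r_i^1\lor\overline{r_i'}$. The two short clauses for $r_i'$ follow by resolution. For $k=1$ the long clause obtained is empty. ∎

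Lemmas 7 and 8, Proposition 4 and Theorem 6 together locate the calculus.

**Theorem 9.** *In the p-simulation order, SFR lies strictly between IR-calc and IndExt. It has exponentially shorter refutations than IR-calc already on QBFs.*

## 6 Related Work

Rabe [15] introduced Fork Resolution. Its incompleteness for general DQBF was observed in [16] and [17], and the latter introduced the strong rule. Chew and Peitl [7] showed that IndExt p-simulates Fork Resolution, IR-calc and DQRAT. The encoding of quantifiers in Appendix A follows their simulation of Fork Extension. They later proved IndExt p-equivalent to DQRAT with an additional dependency scheme [8], so Theorem 6 separates SFR from that checking format too.

Feasible interpolation for resolution is due to Krajíček [11], and rules 4 and 5 with fixed sides are Pudlák's construction [14]. Beyersdorff, Chew, Mahajan and Shukla [4] lifted it to the QBF resolution calculi, including IR-calc. In these works the side of every variable is known in advance. They also obtain monotone interpolants, which we do not.

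Krajíček and Pudlák [12] showed that extended resolution has no feasible interpolation unless polynomial-size circuits break RSA. Under the same assumption, Theorem 2 implies that resolution with arbitrary clause splitting does not simulate extended resolution.

The closest precedent for our formulas is the pairing of a QBF with its negation by Chew and Clymo [6]. Together with strategy extraction, it yields separations under the assumption $\mathsf P\ne\mathsf{PSPACE}$ [6,7]. For DQBF the corresponding assumption is $\mathsf P\ne\mathsf{EXP}$, which is a theorem. Diagonalization also shows that sets as hard as the false DQBFs have no optimal proof system [13], but that result does not compare two given calculi.

## 7 Conclusions

Strong Fork Extension was introduced to break dependency cycles, but it also subsumes instantiation and can be exponentially more efficient. Its limit is that each fresh variable can be attributed to one side of a formula. A definition can compare the two sides, and this suffices for an unconditional separation under p-simulation.

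We did not obtain an unconditional separation of proof *sizes*. A superpolynomial lower bound for the pigeonhole principle in resolution with clause splitting would give one.

## A Derivations with Independent Extension

Equality of tuples is the conjunction of the bitwise equivalences, and $<$ is the lexicographic order. Besides case distinctions, we use Frege derivations that substitute equals for equals, undo a Tseitin encoding, and show $t-1<t$ for $t\ne0$. These are standard and constructible in polynomial time.

**Lemma 10.** *Let $Z=(z_1,\dots,z_r)$ be a block of universals and $\theta$ a formula. Let $\chi$ be a formula and $\sigma$ an $r$-tuple of formulas, both with dependencies disjoint from $Z$. Each of the following can be done in IndExt in polynomial time.*

1. Quantification. *Introduce a variable $[\forall Z\,\theta]$ with dependencies in $\mathit{dep}(\theta)\setminus Z$, and derive $[\forall Z\,\theta]\to\theta$. From any line $\chi\to\theta$, derive $\chi\to[\forall Z\,\theta]$.*
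2. Substitution. *Introduce a variable $\theta\langle Z{:=}\sigma\rangle$ with dependencies in $(\mathit{dep}(\theta)\setminus Z)\cup\mathit{dep}(\sigma)$, and derive $Z=\sigma\to(\theta\leftrightarrow\theta\langle Z{:=}\sigma\rangle)$.*
3. Elimination. *From $Z=\sigma\to\chi$, derive $\chi$.*
4. Induction. *If $\mathit{dep}(\theta)\subseteq Z$, introduce variables $w=(w_1,\dots,w_r)$ without dependencies and derive $Z<w\to\theta$. From the line $Z=w\to\theta$, derive $\theta$.*

*Proof.* For an existential $v$ and a universal $z$, the *cofactors* $v^0,v^1$ are introduced by $\overline z\to(v^0\leftrightarrow v)$ and $z\to(v^1\leftrightarrow v)$. They do not depend on $z$. In parts 1 and 2 we define $v_0\leftrightarrow\theta$, take cofactors of $v_{j-1}$ with respect to $z_j$, and return $v_r$.

(1) Define $v_j\leftrightarrow v_{j-1}^0\land v_{j-1}^1$. Cases on $z_j$ give $v_j\to v_{j-1}$. From $\chi\to v_{j-1}$ we get $\overline{z_j}\land\chi\to v_{j-1}^0$, and reducing $z_j$ to false gives $\chi\to v^0_{j-1}$. The other cofactor is symmetric, so $\chi\to v_j$ follows.

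(2) Define $v_j\leftrightarrow(\sigma_j\land v_{j-1}^1)\lor(\neg\sigma_j\land v_{j-1}^0)$. Cases on $z_j$ give $(z_j\leftrightarrow\sigma_j)\to(v_j\leftrightarrow v_{j-1})$.

(3) Reduce $z_r$ once to each constant. A case distinction on $\sigma_r$ removes the last equivalence from the premise. Repeat for the other variables.

(4) Let $\eta_0=\neg\theta$, and put
$$w_j=[\forall Z\,(\eta_{j-1}\to z_j)],\qquad \eta_j=\eta_{j-1}\land(z_j\leftrightarrow w_j).$$
Part 1 gives $w_j\land\eta_{j-1}\to z_j$. Thus $\theta$ holds if $Z$ and $w$ agree before position $j$, $z_j$ is false and $w_j$ is true. Taken over all $j$, this is $Z<w\to\theta$.

The line $Z=w\to\theta$ amounts to $\neg\eta_r$. From $\neg\eta_j$ we obtain $\neg w_j\to(\eta_{j-1}\to z_j)$. Part 1 gives $\neg w_j\to w_j$, hence $w_j$. Then $\eta_{j-1}$ implies $z_j$ and therefore $\eta_j$, so $\neg\eta_{j-1}$ follows. After $r$ rounds we have $\neg\eta_0$, that is, $\theta$. ∎

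*Proof of Proposition 4.* We represent each fresh variable by one whose dependency set is no larger, which keeps all reductions legal. Resolution and Universal Reduction are immediate.

For Strong Fork Extension, let $Z=\mathit{dep}(C_2)\setminus\mathit{dep}(C_1)$ and $v=[\forall Z\,C_2]$. Quantification with $\chi=\neg C_1$ gives $C_2\lor\overline v$ and $C_1\lor v$. Introducing $y$ by $\neg C_X\to(y\leftrightarrow v)$ gives both conclusions. If $C_X$ contains complementary literals, both conclusions are tautologies and $y$ can be defined as a constant. ∎

*Proof of Proposition 5.* Write $a_j,y_j$ for side $0$ and $a_j',y_j'$ for side $1$. First derive (C), (R) and (O) from their Tseitin encodings. For an address $\sigma$ given by formulas without dependencies, define bitwise
$$F(\sigma)=y_0\langle a_0{:=}\sigma\rangle,\qquad F'(\sigma)=y_0'\langle a_0'{:=}\sigma\rangle.$$
We will use five such addresses.

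From (C) we get $a_0=\sigma\to(a_j=\sigma\to y_j=F(\sigma))$ for $j\geq1$. Eliminating $a_0$ gives $a_j=\sigma\to y_j=F(\sigma)$. Use these lines in (R), with $a_0=\sigma$ and $a_j=\nu_j\sigma$, and eliminate all four blocks. This gives
$$F(\sigma)=\Delta\bigl(p,\sigma,F(\nu_1\sigma),F(\nu_2\sigma),F(\nu_3\sigma)\bigr),\tag{2}$$
and the same equation holds for $F'$.

Let $\theta$ be the formula $y_0=y_0'\langle a_0'{:=}a_0\rangle$. It depends only on $a_0$ and says that the tables agree at $a_0$. If $a_0=\sigma$ and $a_0'=\sigma$, its two sides equal $F(\sigma)$ and $F'(\sigma)$. Eliminating $a_0'$ gives
$$a_0=\sigma\ \to\ \bigl(\theta\leftrightarrow F(\sigma)=F'(\sigma)\bigr).\tag{3}$$

Apply Induction to $\theta$ to obtain $w$ and the line $a_0<w\to\theta$. Combining it with (3) for $\sigma=\nu_jw$ and eliminating $a_0$ gives
$$\nu_jw<w\ \to\ F(\nu_jw)=F'(\nu_jw).$$
If the time component of $w$ is nonzero, all three premises $\nu_jw<w$ hold. If it is zero, $\Delta$ ignores its last three arguments. In both cases (2) yields $F(w)=F'(w)$. By (3) we have $a_0=w\to\theta$, and Induction gives $\theta$.

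Finally, use (3) and (O) at $a^*$ and eliminate $a_0$ and $a_0'$. We obtain that $F(a^*)$ and $F'(a^*)$ are equal and have different first bits, which is a contradiction. ∎

## B Splitting and Width

The following observation shows why the size-width method for resolution [1] gives no lower bounds once clauses can be split.

**Proposition 11.** *If a 3-CNF with $n$ variables has a resolution refutation with $\ell$ clauses, it has an SFR refutation with $O(n\ell)$ clauses of at most four literals each.*

*Proof.* Let the variables be $v_1,\dots,v_n$, and assume that no clause in the refutation is a tautology. A *chain* for a clause $C$ consists of derived clauses
$$(c_0),\qquad (\overline{c_{i-1}}\lor C|_{\{v_i\}}\lor c_i)\ \text{ for }1\le i\le n,\qquad(\overline{c_n}).$$
For an input clause, repeated splitting produces a chain within width four.

Let $R$ be the resolvent on $v_j$ of two clauses with chains $c$ and $d$. Resolving their $j$th clauses gives $\overline{c_{j-1}}\lor\overline{d_{j-1}}\lor c_j\lor d_j$. Two splits turn this into
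$$(\overline{c_{j-1}}\lor\overline{d_{j-1}}\lor e_{j-1}),\qquad(\overline{e_{j-1}}\lor e_j),\qquad(\overline{e_j}\lor c_j\lor d_j).$$

For $i=j+1,\dots,n$, resolve $\overline{e_{i-1}}\lor c_{i-1}\lor d_{i-1}$ with the $i$th clauses of both chains to get $\overline{e_{i-1}}\lor R|_{\{v_i\}}\lor c_i\lor d_i$. Splitting off $\{c_i,d_i\}$ gives the $i$th clause of a chain $e$ for $R$, together with $\overline{e_i}\lor c_i\lor d_i$. At $i=n$, two more resolution steps give $(\overline{e_n})$. The part of the chain to the left of $j$ is symmetric.

Finally, unit resolution refutes the chain for the empty clause. ∎
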